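# Generic selection of attractors by urn processes

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the stationary law of an urn which holds $N$ balls and is renewed one ball at a time. Benaïm conjectured in 1998 that, for an open and dense subset of the urn functions with Morse–Smale mean field, this law converges as $N\to\infty$ to the invariant measure of one stable equilibrium or periodic orbit. We prove the conjecture.

We then remove the Morse–Smale assumption. With at most four colors, the stationary law of a $C^r$ generic urn, $1\le r\le\infty$, concentrates exponentially fast near a single quasi-attractor, even where generic mean fields have infinitely many attractors. With any number of colors, the stationary law converges for a generic urn function in a little Hölder space of any exponent $\alpha<1$.

## 1. Introduction

Let $\Delta\subset\mathbb R^{d+1}$ be the unit simplex, with vertices $e_1,\dots,e_{d+1}$. An *urn function* is a pair $p=(p^+,p^-)$ of maps from $\Delta$ to itself such that $p_i^-(x)=0$ whenever $x_i=0$. It governs an urn with $N$ balls and $d+1$ colors. If the current proportions are $x$, the color of the outgoing ball is drawn from $p^-(x)$ and, independently, that of the incoming ball from $p^+(x)$. Thus
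$$\mathbf P\Big(X_{n+1}=x+\frac{e_j-e_i}{N}\,\Big|\,X_n=x\Big)=r_{ij}(x):=p_i^-(x)\,p_j^+(x),\qquad i\ne j.\tag{1}$$
Under a positivity assumption this chain has a unique invariant law $\pi_N=\pi_N^p$. Its *mean field* is $F=p^+-p^-$.

Benaïm [1] proved that the limit points of $\pi_N$ are invariant under the flow of $F$; see also [2]. Assuming isolation and a chaining number less than 2, he showed that they give no mass to a chain recurrent component which is not an attractor. This leaves open how the mass is shared among the attractors. Sharing does occur, for instance when a symmetry of the colors exchanges the only two attractors. Benaïm suggested that a generic urn has a single limit, and formulated this precisely for Morse–Smale mean fields [1, Conjecture 4.2].

We obtain three results.

- The conjecture is true, in every $C^r$ topology (Theorem 3.1).
- With at most four colors, a $C^r$ generic urn selects one quasi-attractor (Theorem 3.2). No hyperbolicity or finiteness of the set of attractors is assumed, and no closing lemma is used. There is also an almost sure version (Theorem 3.3).
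- With any number of colors, $\pi_N$ converges for a generic urn function of little Hölder class $\alpha<1$ (Theorem 3.4).

The closest earlier work is the theory of Freidlin and Wentzell [8], adapted to mean field jump processes by Borkar and Sundaresan [3]. It assumes finitely many recurrent classes and expresses their exponential weights as minima over trees. It identifies the winner when there is no tie, but does not say that ties are exceptional. Moreover, by Newhouse's phenomenon [12], the finiteness assumption fails generically in some $C^2$ open sets of urns with four colors. For diffusions, Huang, Ji, Liu and Yi [9] stabilize a prescribed attractor by designing the noise, which need not be close to a given one.

Our main tool is a change of $p$ which keeps $p^++p^-$ and the orbits of $F$, but reduces the noise relative to the drift. We apply it in a shell around a set of low states, modeled on the cycles of [8]. The tree formula is replaced by the equality of the stationary fluxes across a cut. To find enough cuts we need a Sard property, which takes over the role of the bound on the chaining number. For four colors we verify it by the argument of Fathi, Figalli and Rifford [6]. Deriving generic uniqueness from semicontinuity and density is a classical scheme, used for instance by Mañé [11].

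*Outline of contents.* Definitions are collected in §2 and the theorems are stated in §3. In §4 we give examples with the Sard property. §5 concerns the action functional and §6 the stationary laws. The differentiable case is proved in §7 and the Hölder case in §8.

## 2. Basic definitions and main hypotheses

We write $E=\{v:\sum v_i=0\}$ for the tangent space of $\Delta$. A *solution* is a solution of $\dot x=F(x)$ in $\Delta$. It is *entire* if it is defined on $\mathbb R$. Solutions are not assumed to be unique.

HYPOTHESIS 2.1. *The functions $p_j^+$ are continuous and positive on $\Delta$, and $p_i^-(x)=x_iq_i(x)$ with $q_i$ continuous and positive on $\Delta$.*

Such an urn function is called *regular*. Its chain (1) is irreducible. Also, for some $c_0>0$, we have $F_i\ge c_0$ wherever $x_i\le c_0$. Hence forward solutions exist for all time, and every solution of duration at least 1 ends in
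$$\Delta_0=\{x\in\Delta:\ x_i\ge c_0\text{ for all }i\}.$$
Unless another topology is named, regular urn functions are compared in the metric
$$\operatorname{dist}(p,\tilde p)=\max_j\|\log(p_j^+/\tilde p_j^+)\|_\infty+\max_i\|\log(q_i/\tilde q_i)\|_\infty .$$

A probability measure $\mu$ is *invariant* if $\int\langle F,\nabla\varphi\rangle\,d\mu=0$ for all $C^1$ functions $\varphi$. An equilibrium, or a simple closed solution $\Gamma$ on which $F\ne0$, carries exactly one invariant probability, the time average $\mu_\Gamma$.

*Spaces of urn functions.* For $r\in\{1,2,\dots,\infty\}$ let $U^r(d)$ be the space of $C^r$ urn functions. If $\bar x$ lies in the face $\{x_i=0\}$ and $x=\bar x+x_i(e_i-\bar x)$, then
$$q_i(x)=\frac{p_i^-(x)}{x_i}=\int_0^1Dp_i^-\big(\bar x+tx_i(e_i-\bar x)\big)(e_i-\bar x)\,dt .$$
So $q$ is continuous on $\Delta$ and depends continuously on $p\in U^1(d)$.

For $0\le\alpha<1$ let $U^\alpha(d)$ be the completion of $U^\infty(d)$ for the $C^\alpha$ norm of $(p^+,q)$. This *little Hölder space* contains every regular $p$ for which $(p^+,q)$ is $C^\beta$ with $\beta>\alpha$.

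All these spaces are Baire spaces. In each of them the regular urn functions form an open set, on which convergence implies convergence for dist. This set is dense, as one sees by taking convex combinations with a fixed smooth regular urn function.

We let $MS^r(d)\subset U^r(d)$ be the open set on which $F$ points strictly inward along $\partial\Delta$ and is Morse–Smale. Standard facts about such fields can be found in [13].

*Chain recurrence.* Suppose $F$ is Lipschitz, with semiflow $\Phi$. As in [1], $x\hookrightarrow y$ means that for all $\delta,T>0$ one can go from $x$ to $y$ along orbit segments of duration at least $T$, with jumps smaller than $\delta$. The set $\mathcal R=\{x:x\hookrightarrow x\}$ splits into *components* of mutually related points. A component $\Lambda$ is a *quasi-attractor* [15] if $x\in\Lambda$ and $x\hookrightarrow y$ imply $y\in\Lambda$.

*Action and classes.* For regular $p$ and $\theta,v\in E$ set
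$$H(x,\theta)=\sum_{i,j}r_{ij}(x)\big(e^{\theta_j-\theta_i}-1\big),\qquad L(x,v)=\sup_{\theta}\big(\langle\theta,v\rangle-H(x,\theta)\big).$$
With $\psi(t)=t\log t-t+1$, convex duality gives
$$L(x,v)=\inf\Big\{\sum_{i\ne j}r_{ij}\,\psi(w_{ij}/r_{ij}):\ w_{ij}\ge0,\ \sum_{i\ne j}w_{ij}(e_j-e_i)=v\Big\},\tag{2}$$
where $w_{ij}$ must vanish if $r_{ij}$ does. The *action* of an absolutely continuous path $\gamma$ in $\Delta$ is $\mathcal L(\gamma)=\int L(\gamma,\dot\gamma)\,dt$. Other paths have infinite action. Let $V(x,y)$ be the infimum of the actions of paths from $x$ to $y$, and put
$$\rho(x,y)=V(x,y)+V(y,x).$$

Let $\mathcal A$ be the set of points lying on loops of duration at least 1 and arbitrarily small action. A *class* is an equivalence class of $\mathcal A$ for the relation $\rho=0$. In the language of [6], $\mathcal A$ is the projected Aubry set and $\rho$ is Mather's semi-distance.

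*Definition 2.2.* A regular urn function is *thin* if every function $\mathcal A\to\mathbb R$ which is Lipschitz for $\rho$ has an image of Lebesgue measure zero.

*The ground set.* A lower semicontinuous function $W$ on $\Delta$ is a *rate function at* $p$ if, for some $p_k\to p$ and $N_k\to\infty$, the laws $\pi_{N_k}^{p_k}$ satisfy the large deviation principle with speed $N_k$ and rate $W$. Define
$$Z(p)=\bigcup_W W^{-1}(0),\qquad \sigma(p)=\sup\{V(x,y):x,y\in Z(p)\},$$
where $W$ runs over all rate functions at $p$.

We say that $p$ *selects* a compact set $\Lambda$ if, for every neighborhood $O$ of $\Lambda$, there is $c>0$ such that $\pi_N(\Delta\setminus O)\le e^{-cN}$ for all large $N$.

*Time changes.* Let $s$ be continuous with compact support in $\operatorname{int}\Delta$. Define $p^s$ by
$$(p^s)^\pm=\tfrac12(p^++p^-)\pm\tfrac12e^{s}F .\tag{3}$$
If $p$ is regular and $s$ is small enough, then $p^s$ is a regular urn function. Its mean field $e^sF$ has the same orbits as $F$. Note that $(p^s)^{s'}=p^{s+s'}$.

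## 3. Main results

THEOREM 3.1. *Let $d\ge1$ and $1\le r\le\infty$. There is an open and dense subset $\mathcal U$ of $MS^r(d)$ such that every $p\in\mathcal U$ is regular and selects one asymptotically stable equilibrium or periodic orbit $\Gamma$, and $\pi_N\to\mu_\Gamma$ weakly. For two or three colors, $\mathcal U$ is dense in $U^r(d)$.*

The case $r=1$ is Conjecture 4.2 of [1]. Part (b) of that conjecture concerns three colors, which is $d=2$ in the present indexing, although $d=3$ is printed there. With four colors Morse–Smale fields are not dense, since transverse homoclinic orbits persist. The next theorem covers that case.

THEOREM 3.2. *Let $1\le r\le\infty$ and $d\le3$. Every $p$ in a residual subset of $U^r(d)$ selects a single quasi-attractor. For arbitrary $d$, the same holds in every open subset of $U^r(d)$ in which thin urn functions are residual.*

Ties can also be broken at random, without changing the phase portrait.

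THEOREM 3.3. *Let $p$ be regular with Lipschitz mean field. Suppose that $d\le3$ and $F$ has countably many equilibria, or more generally that one of the conditions of Proposition 4.1 holds. There are smooth functions $\chi_n$, as small as we wish, with the following property. If the $\xi_n$ are independent and uniform on $[0,1]$, then $s=\sum\xi_n\chi_n$ is smooth and $p^s$ almost surely selects a single quasi-attractor.*

Below the Lipschitz class we need no restriction on the dimension or on the dynamics.

THEOREM 3.4. *Let $d\ge1$ and $0\le\alpha<1$. Every $p$ in a residual subset of $U^\alpha(d)$ selects a single class. This class carries exactly one invariant probability $\mu$, and $\pi_N\to\mu$ weakly.*

All four theorems rest on the following one.

THEOREM 3.5. *Let $p$ be thin, $\delta>0$, and $O$ a neighborhood of $Z(p)$. There exist an open set $\Omega\subset O$, with closure in $\operatorname{int}\Delta$, and a compact set $K\subset\Omega$ with the following property. Let $s\ge0$ be continuous, sufficiently small in the uniform norm, positive on $K$ and compactly supported in $\Omega$. Then $s$ vanishes near $\mathcal A$, the urn function $p^s$ has the same classes as $p$, and $\sigma(p^s)<\delta$.*

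*If $p$ has finitely many classes, $\Omega$ and $K$ can be chosen so that $\sigma(p^s)=0$.*

*Remark 3.6.* Two questions are not settled here for $r\ge1$. Theorem 3.2 does not assert convergence of $\pi_N$ when the selected quasi-attractor carries several invariant measures. For five or more colors, we do not know whether thin urn functions are residual in $U^r(d)$.

## 4. Examples

PROPOSITION 4.1. *A regular urn function with Lipschitz mean field is thin in each of the following cases:*

(i) *$\mathcal R$ has countably many components, each of which is an omega limit set;*

(ii) *$d\le3$ and $F$ has countably many equilibria;*

(iii) *$\mathcal R$ has zero three-dimensional Hausdorff measure and $F$ has countably many equilibria.*

*In case* (i) *the classes are the components of $\mathcal R$.*

Case (i) includes Morse–Smale fields and Axiom A fields without cycles. Case (ii) includes an open and dense subset of $U^r(d)$ for $d\le3$, namely the regular urn functions with hyperbolic equilibria. All three conditions are preserved by smooth time changes.

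*Proof.* We use Lemmas 5.1 and 5.2 below. Each class lies in a component of $\mathcal R$. By Lemma 5.1(iii), each omega limit set lies in a class. This proves (i), because a $\rho$-Lipschitz function $u$ is constant on classes.

For the other cases take nearby points $x,y\in\mathcal A$. The path $\Phi_t(y)+(1-t)(x-y)$, $0\le t\le1$, has action at most $C|x-y|^2$, and $V(\Phi_1(y),y)=0$. Therefore
$$|u(x)-u(y)|\le C|x-y|^2,\qquad x,y\in\mathcal A.\tag{4}$$

Consider the slices $\mathcal A\cap\{x_i=t\}$. Ferry's lemma [7], [6, Appendix A] says that a real function satisfying (4) on a subset of $\mathbb R^2$ has a null image. So in case (ii) every slice has a null image. In case (iii) almost every slice has zero two-dimensional Hausdorff measure, and its image is null by (4).

For each $i$ keep a countable dense set of such values $t$. Every nonconstant orbit in $\mathcal A$ meets one of the corresponding slices, and $u$ is constant along it. The equilibria add countably many values. □

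## 5. Action and chain recurrence

In §§5 and 6, $p$ is any regular urn function.

LEMMA 5.1.

(i) *On $C([0,T],\Delta)$ the action has compact sublevel sets. It vanishes exactly on solutions.*

(ii) *If $\operatorname{dist}(p,\tilde p)\le\eta\le1$, then $\tilde L\le L+C\eta(1+L)$.*

(iii) *There is a modulus of continuity $\omega$, valid in a neighborhood of $p$, such that $V(x,y)\le\omega(|x-y|)$.*

(iv) *For $|\theta|\le1$ we have $H(x,\theta)\le\langle F(x),\theta\rangle+C|\theta|^2$. For $x$ in a compact subset of $\operatorname{int}\Delta$ we have $L(x,v)\le C|v-F(x)|^2$. The constants are locally uniform in $p$.*

*Proof.* The function $L$ is lower semicontinuous, convex in $v$ and uniformly superlinear, so Tonelli's theorem applies. By (2) it vanishes exactly at $v=F(x)$. This is (i).

Replacing $r$ by $\tilde r$ changes the sum in (2) by at most $\eta\sum w_{ij}+e^\eta-1$. Since $t\le\psi(t)+e-1$, we get (ii).

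For (iii) let $x\ne y$ and $\tau=\sum_i(x_i-y_i)^+$. Follow the segment $\gamma$ from $x$ to $y$ in time $\tau$, using
$$w_{ij}=(x_i-y_i)^+(y_j-x_j)^+/\tau^2 .$$
Then $\sum w_{ij}=1$ and $r_{ij}(\gamma(t))\ge c\gamma_i(t)\ge c(\tau-t)w_{ij}$. By (2) the action is at most $\tau\log(e/(c\tau))$.

Finally, $H(x,0)=0$ and $\nabla_\theta H(x,0)=F(x)$. The Hessian of $H(x,\cdot)$ is bounded above for $|\theta|\le1$. It is bounded below on all of $E$ when the $r_{ij}$ are bounded below. This gives (iv). □

By the triangle inequality, $V$ is continuous on $\Delta\times\Delta$. It is locally Lipschitz in the interior, as one sees by following segments at unit speed. By (ii) and (iii) it is upper semicontinuous as a function of $(p,x,y)$.

LEMMA 5.2.

(i) *The set $\mathcal A$ and its classes are compact. If $x\in\mathcal A$ and $\rho(x,y)=0$, then $y\in\mathcal A$.*

(ii) *The least action of a path of duration $T$ which avoids a given neighborhood of $\mathcal A$ tends to infinity with $T$.*

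(iii) *The closure of every forward solution meets $\mathcal A$. In particular, for every $y$ there is $b\in\mathcal A$ with $V(y,b)=0$.*

(iv) *Every $x\in\mathcal A$ lies on an entire solution contained in its class. In particular $\mathcal A\subset\Delta_0$.*

(v) *If $F$ is Lipschitz, every class lies in a component of $\mathcal R$.*

*Proof.* Part (i) follows from the continuity of $V$, by concatenating paths.

By Lemma 5.1(iii), each $x\notin\mathcal A$ has a neighborhood such that paths of duration at least 1 with both ends in it have action bounded away from zero. Cover a compact set disjoint from $\mathcal A$ by $n$ such neighborhoods. A path of duration $n$ in this set visits one of them at two integer times. So a path of duration $T$ has action at least $c\lfloor T/n\rfloor$. This proves (ii), and (iii) follows.

For (iv) take loops $\gamma_n$ at $x$, of duration at least 1, with action tending to zero. Extend them periodically. A subsequence converges locally uniformly to an entire solution $\gamma$, and $\rho(x,\gamma(t))=\lim\rho(x,\gamma_n(t))=0$.

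Two points of a class are joined by arbitrarily long paths of arbitrarily small action. Cut such a path into pieces of duration between $T$ and $2T$. If $F$ is Lipschitz, Lemma 5.1(i) shows that each piece stays uniformly close to the orbit of its initial point. This proves (v). □

## 6. Large deviation properties and the balance of fluxes

Let the urn make its steps at the rings of an independent Poisson clock of rate $N$. The resulting process $X(t)$ still has invariant law $\pi_N$. In it, each ball of color $i$ changes to color $j$ at rate $q_ip_j^+$.

Suppose these rates are Lipschitz and positive, and that the initial points converge to $x$. Then $X$ satisfies the large deviation principle on the Skorokhod space over $[0,T]$. The speed is $N$, and the rate is $\mathcal L(\gamma)$ if $\gamma(0)=x$ and infinite otherwise. This is the theorem of Léonard [10], in the form given in [3, §3.2]. We need a stationary version.

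LEMMA 6.1. *Let $W$ be a rate function at $p$, obtained along $(p_k,N_k)$. The corresponding stationary processes on $[0,T]$ satisfy the large deviation principle with rate $W(\gamma(0))+\mathcal L(\gamma)$.*

*Proof.* First start the processes at points $x_k\to x$. Choose a smooth regular $\tilde p$ with $\operatorname{dist}(p,\tilde p)<\eta$. On the event that the clock rings at most $RN_k$ times, the laws for $p_k$ and $\tilde p$ differ by a factor at most $e^{\eta RN_k}$ for large $k$. The complementary event has probability at most $e^{-c(R)N_k}$, where $c(R)\to\infty$ with $R$. Apply the quoted theorem to $\tilde p$, let $\eta\to0$ using Lemma 5.1(ii), and then let $R\to\infty$. This gives the principle along $(p_k,N_k,x_k)$, with the action of $p$.

The sequence $x_k\to x$ was arbitrary. So, for a given open or closed set of paths, the corresponding bound holds uniformly over initial points in a small ball around $x$, with an arbitrarily small loss. Integrating over one such ball gives the stationary lower bound. Covering $\Delta$ by finitely many gives the upper bound. □

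LEMMA 6.2. *Let $W$ be a rate function at $p$.*

(i) *We have $\min W=0$ and $W(y)\le W(x)+V(x,y)$. Thus $W$ is continuous, constant on classes and nonincreasing along solutions.*

(ii) *If $W(y)=0$, then $y\in\Delta_0$, and there are $a,b\in\mathcal A\cap W^{-1}(0)$ with $V(a,y)=V(y,b)=0$.*

*Proof.* Stationarity and the contraction principle give, for every $T$,
$$W(y)=\min\{W(\gamma(0))+\mathcal L(\gamma):\ \gamma\in C([0,T],\Delta),\ \gamma(T)=y\}.$$
This implies (i). If $W(y)=0$, then $y$ is the end of arbitrarily long solutions on which $W=0$. They come arbitrarily close to $\mathcal A$ by Lemma 5.2(ii), which yields $a$. Lemma 5.2(iii) yields $b$. □

A *cut* is a partition $(A,B)$ of $\mathcal A$ into two nonempty compact sets. Given $W$, put
$$M(A,B)=\min\{W(x)+V(x,y):x\in A,\ y\in B\}.$$

PROPOSITION 6.3. *For every rate function and every cut, $M(A,B)=M(B,A)$.*

*Proof.* Let $A_\epsilon,B_\epsilon$ be disjoint open $\epsilon$-neighborhoods of $A,B$. For the stationary chain (1), let $\lambda_k$ be the probability that $X_0\in A_\epsilon$ and that the next visit to $A_\epsilon\cup B_\epsilon$ takes place in $B_\epsilon$. The restriction of the stationary law to $A_\epsilon\cup B_\epsilon$ is invariant for the induced chain. Hence $\lambda_k$ is unchanged when $A$ and $B$ are exchanged.

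In continuous time, the expected number of passages from $A_\epsilon$ to $B_\epsilon$ which begin during $[0,T]$ is $N_kT\lambda_k$. Thus
$$N_kT\lambda_k\ge\mathbf P\big(X(0)\in A_\epsilon,\ X(T)\in B_\epsilon\big).$$
Since $T$ is arbitrary, Lemma 6.1 gives $\liminf N_k^{-1}\log\lambda_k\ge-M(A,B)$.

On the other hand, the clock first rings before time 1 with probability at least $1/2$, independently of the chain. Therefore
$$\begin{aligned}\tfrac12\lambda_k\le{}&\mathbf P\big(X(0)\in B_\epsilon,\ X\text{ visits }A_\epsilon\text{ during }[0,T]\big)\\&+\mathbf P\big(X\text{ avoids }A_\epsilon\cup B_\epsilon\text{ during }[1,T]\big).\end{aligned}$$
By Lemmas 5.2(ii) and 6.1, the decay rate of the last term is as large as we wish if $T$ is large. So $\limsup N_k^{-1}\log\lambda_k\le-M(\overline{B_\epsilon},\overline{A_\epsilon})$. Letting $\epsilon\to0$ gives $M(A,B)\ge M(B,A)$, and we conclude by symmetry. □

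Let $\mathcal I(p)$ be the set of invariant probabilities carried by $Z(p)$. Fix a metric for weak convergence.

LEMMA 6.4.

(i) *The sets $Z(p)$ and $\mathcal I(p)$ are nonempty and compact, and have closed graphs as functions of $p$. Hence $\sigma$ and $\operatorname{diam}\mathcal I$ are upper semicontinuous.*

(ii) *The urn function $p$ selects $Z(p)$, and every limit point of $\pi_N$ lies in $\mathcal I(p)$.*

(iii) *If $\sigma(p)=0$, then $Z(p)$ is a class. If moreover $p$ is thin and $F$ is Lipschitz, it is a quasi-attractor.*

*Proof.* On a compact metric space, every sequence of laws has a subsequence satisfying a large deviation principle. The principle with rate $W$ is equivalent to
$$N_k^{-1}\log\int e^{N_k\varphi}\,d\pi_{N_k}^{p_k}\longrightarrow\max(\varphi-W)$$
for all $\varphi$ in a countable dense subset of $C(\Delta)$; see [5, Chapter 4].

Let $W_n$ be rate functions at $p_n\to p$. They are equicontinuous by Lemmas 5.1(iii) and 6.2(i). By a diagonal argument, each of their uniform limits is a rate function at $p$. So $Z$ has a closed graph, and therefore so does $\mathcal I$.

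If the mass of a closed set does not decay exponentially, some rate function vanishes at a point of that set. Thus $p$ selects $Z(p)$. For $\varphi\in C^1$, the generator of $X$ applied to $\varphi$ converges uniformly to $\langle F,\nabla\varphi\rangle$, so limit points of $\pi_N$ are invariant. This proves (i) and (ii).

Suppose $\sigma(p)=0$. Since $Z(p)$ meets $\mathcal A$, it lies in a class $\Lambda$ by Lemma 5.2(i). Every rate function $W$ is constant on $\Lambda$, so $W^{-1}(0)=\Lambda=Z(p)$.

Suppose also that $p$ is thin and $F$ is Lipschitz. Then there are arbitrarily small $h>0$ outside $W(\mathcal A)$. By Lemma 5.2(iii), every orbit in $\{W\le h\}$ enters $\{W<h\}$. By compactness and monotonicity, there are $T,\epsilon>0$ such that
$$\Phi_t\{W\le h\}\subset\{W\le h-\epsilon\}\quad\text{for }t\ge T .$$
Hence $x\in\Lambda$ and $x\hookrightarrow y$ imply $W(y)\le h$. Letting $h\to0$ gives $y\in\Lambda$. Together with Lemma 5.2(v), this proves (iii). □

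## 7. Proof of Theorem 3.5 and of Theorems 3.1–3.3

*The effect of a time change.* Objects attached to $p^s$ carry the superscript $s$. Put
$$\hat L(x,v)=e^{-s(x)}L^s(x,e^{s(x)}v).$$
Reparametrizing paths by $d\hat t=e^{s}dt$ turns $\int L^s$ into $\int\hat L$. Thus $V^s$ may be computed with $\hat L$.

LEMMA 7.1. *If $s\ge0$, then $\hat L\ge L$. For every compact set $K\subset\{s>0\}$ there is $c>0$ such that*
$$\hat L(x,v)\ge L(x,v)+c\min\{L(x,v),|v|\},\qquad x\in K.$$

*Proof.* Write $m=(p^++p^-)/2$, $f=F/2$, $\lambda=e^s$ and $\theta_{ij}=\theta_j-\theta_i$. Then $\hat L$ is the Legendre transform of $H^s/\lambda$. Splitting $r^s_{ij}=(m_i-\lambda f_i)(m_j+\lambda f_j)$ into antisymmetric and symmetric parts gives
$$\frac{H^s}{\lambda}=\sum_{i,j}(m_if_j-f_im_j)\sinh\theta_{ij}+\sum_{i,j}\Big(\frac{m_im_j}{\lambda}-\lambda f_if_j\Big)(\cosh\theta_{ij}-1).$$
The first sum does not depend on $\lambda$. Since $p^s$ is nonnegative, $\lambda|f_i|\le m_i$. Hence
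$$\begin{aligned}H-\frac{H^s}{\lambda}&=(1-\lambda^{-1})\sum_{i,j}(m_im_j+\lambda f_if_j)(\cosh\theta_{ij}-1)\\&\ge(1-\lambda^{-1})^2\sum_{i,j}m_im_j(\cosh\theta_{ij}-1).\end{aligned}$$
In particular $\hat L\ge L$.

For $x\in K$ let $\theta$ attain the supremum defining $L(x,v)$, and put $G=\sum(\cosh\theta_{ij}-1)$. The last inequality gives $\hat L\ge L+cG$. Moreover
$$L=\sum r_{ij}\psi(e^{\theta_{ij}}),\qquad v=\sum r_{ij}e^{\theta_{ij}}(e_j-e_i).$$
So $L\le CG$ if $G\le1$, and $|v|\le CG$ if $G\ge1$. □

*Proof of Theorem 3.5.* Fix a rate function $W$ at $p$ and a point $x_0\in\mathcal A$ with $W(x_0)=0$. Let $\Lambda_0$ be the class of $x_0$. Choose $\epsilon>0$ with $2\omega(\epsilon)<\delta$. If there are finitely many classes, take $\epsilon$ smaller than the distance from $\Lambda_0$ to the others.

*Step 1: the set to be lowered.* For $h>0$ let $S_h$ consist of the endpoints of all finite sequences $x_0,x_1,\dots,x_n$ in $\mathcal A$ such that
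$$W(x_i)+V(x_i,x_{i+1})<h,\qquad 0\le i<n.\tag{5}$$
On $S_h$ we have $W<h$, and $S_h$ is open in $\mathcal A$. If $h\notin W(\mathcal A)$, it is also closed. Indeed, a limit point $y$ then has $W(y)<h$, so $W(x)+V(x,y)<h$ for all $x\in S_h$ near $y$.

We claim that $\bigcap_hS_h\subset\Lambda_0$. Let $y\in\mathcal A\setminus\Lambda_0$, so that $V(x_0,y)>0$ or $V(y,x_0)>0$. By thinness we can divide $\mathcal A$ at a small positive value omitted by $V(x_0,\cdot)$ in the first case, and by $V(y,\cdot)$ in the second. This gives a cut $(A,B)$ with $x_0\in A$ and $y\in B$, such that $V$ is positive on $A\times B$ or on $B\times A$. By Proposition 6.3, $M(A,B)>0$ in both cases. For $h\le M(A,B)$ we have $S_h\subset A$, which proves the claim.

Using thinness and compactness, fix a small $h\notin W(\mathcal A)$ such that $S=S_h$ lies within distance $\epsilon$ of $\Lambda_0$, and $\{W\le h\}\subset O\cap\operatorname{int}\Delta$. The relatively open sets $S_{h'}$, $h'<h$, increase to the compact set $S$. So $S=S_{h'}$ for some $h'<h$. Define
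$$u(z)=\min_{x\in S}\big(W(x)+V(x,z)\big).$$
Then
$$u\ge W,\qquad u(z')\le u(z)+V(z,z'),\qquad u<h'\text{ on }S,\qquad u\ge h\text{ on }\mathcal A\setminus S.\tag{6}$$
Choose $h'<h_1<h_2<h$ and set
$$\Omega=\{h'<u<h\},\qquad K=\{h_1\le u\le h_2\}.$$
Let $s$ be as in the statement. By (6) its support is disjoint from $\mathcal A$.

*Step 2: the new costs.* We establish four facts.

(a) We have $V^s\ge V$. There is $\kappa>0$ such that $V^s\ge V+\kappa$ on $S\times(\mathcal A\setminus S)$.

The first assertion is Lemma 7.1. A path $\gamma$ from $S$ to $\mathcal A\setminus S$ contains an arc in $K$ along which $u$ rises from $h_1$ to $h_2$. The function $u$ is locally Lipschitz in the interior and satisfies (6). So $(u\circ\gamma)'\le C\min\{L,|\dot\gamma|\}$ almost everywhere on this arc. By Lemma 7.1, $\int(\hat L-L)\ge c(h_2-h_1)/C$.

(b) We have $\mathcal A^s=\mathcal A$, and $\rho\le\rho^s\le C\rho$ on $\mathcal A$. In particular the classes are the same.

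Lemma 7.1 gives $\mathcal A^s\subset\mathcal A$. Along a loop, the oscillation of $u$ is at most the action. So loops of sufficiently small action through points of $\mathcal A$ miss the support of $s$. This gives $\mathcal A\subset\mathcal A^s$, and $\rho^s=\rho$ whenever $\rho$ is small. Since $\rho^s$ is bounded, (b) follows.

(c) If $B$ is compact and $S\subset B\subset\mathcal A$, then $\min_{y\in B}V^s(x,y)=\min_{y\in B}V(x,y)$ for every $x\in\mathcal A$.

For $z\in\Omega$, Lemma 5.2(iii) applied to $p^s$ gives $b\in\mathcal A$ with $V^s(z,b)=0$. Then $V(z,b)=0$, so $u(b)<h$ and $b\in S$. A path from $x$ to $B$ which meets the support of $s$ can therefore be stopped when it first does so, and continued to $S$ at arbitrarily small cost for $p^s$.

(d) If $x,y\in\mathcal A$ and $W(x)+V(x,y)<h'$, then $V^s(x,y)=V(x,y)$.

It suffices to show that a path $\gamma$ from $x$ with $W(x)+\mathcal L(\gamma)<h'$ misses $\Omega$. If $x\in S$, then $u<h'$ along $\gamma$. If $x\notin S$ and $\gamma$ met $\Omega$, the argument for (c) would give $M(\mathcal A\setminus S,S)<h'$. But $M(S,\mathcal A\setminus S)\ge h$ by (6), which contradicts Proposition 6.3.

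*Step 3: the new rate functions.* Let $W^s$ be any rate function at $p^s$, and define $M^s$ from $W^s$ and $V^s$. Put $D=W^s-W$ on $\mathcal A$. By (b), $D$ is Lipschitz for $\rho$, so $D(\mathcal A)$ is null. Proposition 6.3, applied to both urn functions, shows that no cut $(A,B)$ and number $t$ can satisfy
$$M^s(A,B)<M(A,B)+t\quad\text{and}\quad M^s(B,A)>M(B,A)+t.\tag{7}$$

First, $D$ is constant on $S$. Otherwise choose $t\notin D(\mathcal A)$ such that $A=\{D<t\}$ and $B=\{D>t\}$ both meet $S=S_{h'}$. Some sequence (5) at level $h'$ crosses this cut, so $M(A,B)=M(B,A)<h'$. Now (d) gives the first inequality of (7), and (a) gives the second. This is a contradiction.

Second, $D\ge D(x_0)+\kappa$ on $\mathcal A\setminus S$. Otherwise choose $t<D(x_0)+\kappa$ outside $D(\mathcal A)$ such that $A=\{D<t\}\setminus S$ is nonempty. Let $B=\mathcal A\setminus A$, which contains $S$. The first inequality of (7) follows from (c). For $x\in B$ and $y\in A$ we have
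$$D(x)+V^s(x,y)-V(x,y)>t .$$
Indeed, either $D(x)>t$, or $x\in S$ and the left side is at least $D(x_0)+\kappa$ by (a). This gives the second inequality of (7), again a contradiction.

It follows that $W^s\ge D\ge W^s(x_0)+\kappa>0$ on $\mathcal A\setminus S$.

*Step 4: conclusion.* Let $x,y\in Z(p^s)$. By Lemma 6.2(ii) and Step 3, there are $a,b\in S$ with $V^s(x,b)=V^s(a,y)=0$. Both $a$ and $b$ lie within distance $\epsilon$ of $\Lambda_0$, on which $V^s$ vanishes. Hence $V^s(x,y)\le2\omega(\epsilon)<\delta$. If there are finitely many classes, then $a,b\in\Lambda_0$ and $V^s(x,y)=0$. □

*Proof of Theorem 3.1.* Let $\mathcal U$ be the set of regular $p\in MS^r(d)$ with $\sigma(p)=0$. For a regular Morse–Smale urn, the classes are the finitely many equilibria and periodic orbits, by Proposition 4.1. Theorem 3.5, with $s$ a small multiple of a fixed smooth function, shows that $\mathcal U$ is dense in $MS^r(d)$.

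Let $p\in\mathcal U$. By Lemma 6.4, $\Gamma=Z(p)$ is a hyperbolic equilibrium or periodic orbit, and is a quasi-attractor. It is therefore asymptotically stable. The same lemma shows that $p$ selects $\Gamma$ and that $\pi_N\to\mu_\Gamma$.

For $\tilde p$ near $p$, the set $Z(\tilde p)$ lies in a small neighborhood of $\Gamma$. The only class of $\tilde p$ meeting this neighborhood is the continuation of $\Gamma$. Lemma 6.2(ii) then gives $\sigma(\tilde p)=0$. So $\mathcal U$ is open.

For $d=1$, Morse–Smale fields are clearly dense. For $d=2$ and $p$ regular, the product $x_1x_2x_3$ increases along orbits near $\partial\Delta$. Complete the disc $\{x_1x_2x_3\ge c\}$, with $c$ small, to a sphere by adding a source. Morse–Smale fields are $C^r$ dense on the sphere by Peixoto's theorem [14]. The resulting small change of $F$ is cut off near $\partial\Delta$ and added to $p^+$. Thus $MS^r(2)$ is dense in $U^r(2)$. □

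*Proof of Theorem 3.2.* By Proposition 4.1 it suffices to prove the second assertion. In the given open set, the regular urn functions with $\sigma<1/n$ form an open subset by Lemma 6.4. This subset is dense by Theorem 3.5. So a generic $p$ is thin and has $\sigma(p)=0$, and Lemma 6.4 applies. □

*Proof of Theorem 3.3.* Let $O=\{x:x_i>c_0/2\text{ for all }i\}$. It contains $Z(p^s)$ whenever $s\ge0$. Enumerate the finite unions of rational balls with closure in $O$. Let $\chi_n\ge0$ be smooth and positive exactly on the $n$th union. Take these functions so small that, for all $\xi\in[0,1]^{\mathbb N}$, the series $s_\xi=\sum\xi_n\chi_n$ converges in $C^\infty$ and $p^{s_\xi}$ is regular. Each $p^{s_\xi}$ is thin by Proposition 4.1.

Fix $\delta>0$. The set $B=\{\xi:\sigma(p^{s_\xi})\ge\delta\}$ is closed. Let $B_n$ consist of the points of $B$ which leave $B$ under every sufficiently small increase of $\xi_n$. This is a Borel set. It meets each line in the $n$th direction in a countable set, so it is null by Fubini's theorem. Theorem 3.5, applied to $p^{s_\xi}$, shows that $B=\bigcup_nB_n$. Hence $\sigma(p^{s_\xi})=0$ almost surely, and Lemma 6.4 applies. □

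## 8. Proof of Theorem 3.4

Fix $\alpha<\alpha'<\beta<1$. We first reduce the number of classes by collapsing small cells in cross-sections, in the spirit of Shub's $C^0$ density theorem [16].

LEMMA 8.1. *There is a dense subset of $U^\alpha(d)$ consisting of regular urn functions with $C^\beta$ mean field and finitely many classes, each of which contains an equilibrium or a simple closed solution on which $F\ne0$.*

*Proof.* Start from a smooth regular $p$ with hyperbolic equilibria. Choose a compact neighborhood $O$ of the equilibria containing no other entire orbit. Every nonconstant entire orbit meets the compact set $\Delta_0\setminus\operatorname{int}O$, on which $F\ne0$.

There are finitely many disjoint flow boxes in $\operatorname{int}\Delta$, with coordinates $(t,y)\in[0,\tau]\times[-2,2]^{d-1}$ in which $F=\partial_t$, such that every nonconstant entire orbit meets one of the *gates* $\{0\}\times(-1,1)^{d-1}$. Disjointness is obtained as in [4]: cover each new cross-section by small pieces, and slide them by distinct short times off the earlier ones.

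Let
$$g(z)=-\operatorname{sgn}(\sin\pi z)\,|\sin\pi z|^\beta .$$
Choose a smooth $a\ge0$, supported in $(0,\tau)$, with $\int a>\int_0^1|\sin\pi z|^{-\beta}dz$. Choose a smooth cutoff $\chi$, supported in $(-2,2)^{d-1}$ and equal to 1 on $[-\frac32,\frac32]^{d-1}$. For small $\ell>0$ define $F^*$ in each box by
$$\dot t=1,\qquad \dot y_j=a(t)\,\chi(y)\,\ell\,g(y_j/\ell),$$
and let $F^*=F$ elsewhere. Then $F^*$ is $C^\beta$ and $\|F^*-F\|_{C^\alpha}=O(\ell^{1-\alpha})$. It is the mean field of the regular urn function $(p^++F^*-F,\,p^-)$.

Consider a solution entering a gate. The coordinates $z_j=y_j/\ell$ evolve independently of each other. If $z_j$ is not initially an odd integer, it exits at the nearest even integer. If it is an odd integer, it may wait before moving, and can exit at any point within distance 1. So the set of possible exits takes only finitely many values as the entry point varies. Call the box together with this set the *label* of the passage.

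For small $\ell$, every forward solution of $F^*$ either accumulates at an equilibrium or meets the gates at arbitrarily large times. To see this, let $O'\subset O$ be an open neighborhood of the equilibria disjoint from the boxes. Suppose that, along a sequence $\ell\to0$, some solutions eventually miss the gates but lie outside $O'$ at arbitrarily large times. Suitable time translates converge to a nonconstant entire orbit of $F$. That orbit crosses a gate transversally, so the translates meet the gate too, a contradiction. Thus a solution which eventually misses the gates eventually stays in $O'$. There $F^*=F$, so it accumulates at an equilibrium.

Finitely many classes contain an equilibrium. By Lemma 5.2(iv), each other class contains a solution with infinitely many passages. If two passages have the same label, the entry of each is joined by a solution to the exit of the other. So distinct classes cannot share a label, and there are finitely many classes.

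Joining two equally labeled passages of one solution gives a closed solution in its class. It avoids the equilibria, near which $F^*$ is smooth. A shortest closed subarc is a simple closed solution. □

The next lemma moves all the mass close to one such solution.

LEMMA 8.2. *Let $p\in U^\alpha(d)$ be regular, with $C^\beta$ mean field, finitely many classes and $\sigma(p)=0$. Let $\Gamma\subset Z(p)$ be an equilibrium or a simple closed solution on which $F\ne0$. Then there are $p_\ell\to p$ in $U^\alpha(d)$, as $\ell\to0$, such that $Z(p_\ell)$ lies within distance $3\ell$ of $\Gamma$.*

*Proof.* Let $\zeta$ be the convolution of the distance to $\Gamma$ with a standard mollifier of radius $\ell/100$. For small $\ell$, on $\{\ell\le\zeta\le4\ell\}$ we have
$$\tfrac12\le|\nabla\zeta|\le1,\qquad |D^2\zeta|\le C/\ell,\qquad|\langle\nabla\zeta,F\rangle|\le C\ell^\beta.\tag{8}$$
The lower bound holds because $\Gamma$, magnified by $1/\ell$, is locally close to a line or a point. For the last bound, note that the gradient of the distance, where it exists, is orthogonal to the value of $F$ at the nearest point of $\Gamma$.

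Take a smooth $\chi\ge0$, supported in $(1,4)$ and equal to 1 on $[2,3]$. Set
$$Y=-\ell^{\alpha'}\chi(\zeta/\ell)\nabla\zeta,\qquad p_\ell=(p^++Y,\,p^-).$$
By (8), $\|Y\|_{C^\alpha}=O(\ell^{\alpha'-\alpha})$. Objects attached to $p_\ell$ carry the subscript $\ell$.

*Leaving the tube is expensive.* On the shell $\{2\ell\le\zeta\le3\ell\}$ we have $\langle F_\ell,\nabla\zeta\rangle\le-\ell^{\alpha'}/8$. By Lemma 5.1(iv), $H_\ell(x,c\ell^{\alpha'}\nabla\zeta)\le0$ there, for some $c>0$ independent of $\ell$. Consequently
$$\varphi=c\,\ell^{\alpha'}\min\{\max\{\zeta,2\ell\},3\ell\}\quad\text{satisfies}\quad\varphi(y)-\varphi(x)\le V_\ell(x,y).\tag{9}$$
So $\varphi$ is constant on classes. It is not constant on any entire solution meeting the shell. Hence $\mathcal A_\ell$ splits into compact sets $A\subset\{\zeta<2\ell\}$ and $B\subset\{\zeta>3\ell\}$, and
$$V_\ell\ge c\,\ell^{1+\alpha'}\quad\text{on }A\times B.\tag{10}$$

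*Entering it is cheap.* Let $W$ be a rate function at $p$. It is positive on the finitely many classes other than $Z(p)$. By Lemmas 5.2(iii) and 6.2(i), every $x$ in some neighborhood $O$ of $Z(p)$ is therefore joined to $\Gamma$ by paths of arbitrarily small action for $p$. Stop such a path when it first meets $\{\zeta\le4\ell\}$. Until then its action for $p_\ell$ is the same.

Continue along $\dot x=F_\ell-C_1\ell^\beta\nabla\zeta$. By (8), for a suitable constant $C_1$, the function $\zeta$ decreases at speed at least $\ell^\beta$ until $\zeta\le\ell$. This takes time at most $3\ell^{1-\beta}$ and has action $O(\ell^{1+\beta})$. From there a point of $\mathcal A_\ell$ is reached at zero cost, and it lies in $A$ by (9). Thus $A\ne\emptyset$ and
$$\min_{a\in A}V_\ell(x,a)\le C\ell^{1+\beta},\qquad x\in O.\tag{11}$$

*Conclusion.* For small $\ell$ we have $Z(p_\ell)\subset O$, by Lemma 6.4. Suppose a rate function at $p_\ell$ vanishes at a point where $\zeta>2\ell$. By Lemma 6.2(ii) and (9), it vanishes at a point of $B$. Then (10) and (11) give
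$$M_\ell(B,A)\le C\ell^{1+\beta}<c\,\ell^{1+\alpha'}\le M_\ell(A,B),$$
contrary to Proposition 6.3. So $Z(p_\ell)\subset\{\zeta\le2\ell\}$. □

*Proof of Theorem 3.4.* Apply Theorem 3.5, with smooth $s$, to the urn functions of Lemma 8.1. This gives a dense set of urn functions satisfying the assumptions of Lemma 8.2. In particular $\sigma$ vanishes on a dense set.

For such a $p$, let $\mu_\ell\in\mathcal I(p_\ell)$. Every limit of these measures as $\ell\to0$ is carried by $\Gamma$ and is invariant for $F$, so it equals $\mu_\Gamma$. Hence $\operatorname{diam}\mathcal I(p_\ell)\to0$.

By Lemma 6.4(i), each of the conditions $\sigma<1/n$ and $\operatorname{diam}\mathcal I<1/n$ therefore defines an open and dense set of regular urn functions. On the intersection of these sets, $Z(p)$ is a class and $\mathcal I(p)$ consists of one measure $\mu$. By Lemma 6.4(ii), $p$ selects this class and $\pi_N\to\mu$. □

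## References

[1] M. Benaïm. Recursive algorithms, urn processes and chaining number of chain recurrent sets. *Ergod. Th. & Dynam. Sys.* **18** (1998), 53–87.

[2] M. Benaïm and J.-Y. Le Boudec. On mean field convergence and stationary regime. arXiv:1111.5710 (2011).

[3] V. S. Borkar and R. Sundaresan. Asymptotics of the invariant measure in mean field models with jumps. *Stochastic Systems* **2** (2012), 322–380.

[4] R. Bowen and P. Walters. Expansive one-parameter flows. *J. Diff. Eqns* **12** (1972), 180–193.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edn. Springer, New York, 1998.

[6] A. Fathi, A. Figalli and L. Rifford. On the Hausdorff dimension of the Mather quotient. *Comm. Pure Appl. Math.* **62** (2009), 445–500.

[7] S. Ferry. When ε-boundaries are manifolds. *Fund. Math.* **90** (1976), 199–210.

[8] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, New York, 1984.

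[9] W. Huang, M. Ji, Z. Liu and Y. Yi. Concentration and limit behaviors of stationary measures. *Physica D* **369** (2018), 1–17.

[10] C. Léonard. Large deviations for long range interacting particle systems with jumps. *Ann. Inst. H. Poincaré Probab. Statist.* **31** (1995), 289–323.

[11] R. Mañé. Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity* **9** (1996), 273–310.

[12] S. Newhouse. Diffeomorphisms with infinitely many sinks. *Topology* **13** (1974), 9–18.

[13] J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, New York, 1982.

[14] M. M. Peixoto. Structural stability on two-dimensional manifolds. *Topology* **1** (1962), 101–120.

[15] D. Ruelle. Small random perturbations of dynamical systems and the definition of attractors. *Comm. Math. Phys.* **82** (1981), 137–151.

[16] M. Shub. Structurally stable diffeomorphisms are dense. *Bull. Amer. Math. Soc.* **78** (1972), 817–818.
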